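# Replacing integrators by hybrid integrator-gain systems: a real-axis criterion for negative imaginary control

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which single-input single-output (SISO) linear controllers have a realization that is negative imaginary (NI), for all parameter values, after every integrator is replaced by a hybrid integrator-gain system (HIGS). Realizations may be nonminimal but must have solvable algebraic loops, and storage functions may be semidefinite. A nonconstant proper rational controller has such a realization if and only if its transfer function is finite and has a negative derivative on the positive real axis. This class contains all nonconstant linear NI controllers, as well as controllers of every relative degree. The realization is built from nested integral resonant control loops. Its HIGS version globally exponentially stabilizes a strictly proper linear NI plant with no pole at the origin if and only if the DC loop gain is less than one. We also give the multivariable criterion under nondegeneracy conditions at zero and infinity, and we treat the replacement of arbitrary subsets of integrators.

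**Keywords:** hybrid integrator-gain system, negative imaginary system, integral resonant control, realization theory, robust stability.

## I. INTRODUCTION

A flexible structure with colocated force actuators and position sensors is negative imaginary (NI), whatever its resonant frequencies and damping may be. A strictly NI controller therefore stabilizes it under a condition on DC gains alone [1], [2]. Converse theorems show that a stable linear controller with this robustness must itself be NI [3]. In particular, its relative degree cannot exceed two. For nonlinear systems, the NI property is defined by a dissipation inequality [4].

The hybrid integrator-gain system (HIGS) [5] is an integrator whose input and output are confined to a sector. A single HIGS is NI [6]. So are parallel HIGS and, under an inequality between their parameters, two HIGS in series [7]. Longer cascades were set aside in [7] because of the bound on the relative degree of linear NI systems. Recent discrete-time results cover single and parallel elements [8].

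Shi and Petersen [9] asked whether HIGS can usefully take the place of the integrators inside more elaborate controllers. They studied two architectures: the integral resonant controller (IRC) [10] and a proportional-integral-double-integral resonant controller (PII²RC). For each, their theorem gives the existence of stabilizing parameters, with integrator frequencies chosen sufficiently small. This leaves open which controllers admit the replacement, and for which parameters.

In this paper, we settle the NI and stability part of this question for SISO controllers, in the form in which the guarantee must hold for all HIGS parameters. A nonconstant controller $K(s)$ has a suitable, possibly nonminimal, realization exactly when it has no positive real pole and

$$K'(\sigma)<0\qquad\text{for all real }\sigma>0 .$$

No condition on the frequency response remains. Thus HIGS replacement can preserve the NI property of any SISO linear NI controller, and it can create this property in controllers of any relative degree. For strictly proper linear NI plants, the resulting loop is globally exponentially stable exactly when its DC loop gain is less than one. These are results on robust stability and roll-off. We do not claim faster damping than linear control (see Remark 2).

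The proof has three parts. First, we construct a storage function for a class of HIGS networks from the energy released when the input is suddenly reduced. This is in the spirit of available storage [12] and of storage functions for hysteresis [13]. Second, we realize every controller satisfying the criterion in this class, using a refinement of Pólya's theorem [14]. Polynomial multipliers were used in [15] to obtain realizations with positive coefficients. Third, when the criterion fails, we exhibit a closed trajectory that generates energy.

Section II gives preliminaries, and Section III states the main result. Sections IV–VI contain the three parts of the proof. Section VII treats multi-input multi-output (MIMO) controllers and partial replacement. Section VIII gives an example, and Section IX concludes.

*Notation:* Inequalities between vectors are entrywise, and inequalities between symmetric matrices are in the semidefinite order. For a vector $\theta$, we write $\Theta=\operatorname{diag}(\theta)$. The vector of ones is $\mathbf 1$, and $\operatorname{med}$ is the median of three numbers. The letter $c$ denotes positive constants that depend only on the system and its parameters.

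## II. PRELIMINARIES

### A. Negative imaginary systems

Linear NI systems are understood as in [11]. They may have poles on the imaginary axis, but not at the origin.

**Lemma 1** ([11]). *Let $(A_p,B_p,C_p,D_p)$ be a minimal realization of a square transfer matrix $G(s)$. Then $G$ is NI if and only if $\det A_p\neq0$, $D_p=D_p^T$, and $s(G(s)-D_p)$ is positive real. The last condition can be replaced by the existence of $Y=Y^T>0$ with*

$$A_pY+YA_p^T\le0,\qquad B_p=-A_pYC_p^T .$$

In this paper, an *NI plant* is a strictly proper linear NI system $G(s)$ with a minimal realization

$$\dot z=A_pz+B_pu,\qquad y=C_pz. \tag{1}$$

Lemma 1 gives $G(0)=C_pYC_p^T\ge0$. With $\zeta=Y^{-1}z-C_p^Tu$, we have $\dot z=A_pY\zeta$ and

$$\tfrac{d}{dt}\left(\tfrac12z^TY^{-1}z\right)-u^T\dot y=\zeta^TA_pY\zeta\le0. \tag{2}$$

### B. Integral resonant control

Suppose that a block $K_1(s)$ with output $u$ is driven by $w+Du$, where $D<0$. The transfer function from $w$ to $u$ is then $K_1/(1-DK_1)$. We call this operation an *IRC loop*. The IRC is obtained from $K_1=\Gamma/s$ with $\Gamma>0$. The PII²RC is obtained from a positive combination of $1$, $1/s$ and $1/s^2$.

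### C. Hybrid integrator-gain systems

A HIGS has an input $e$, a state and output $x$, an integrator frequency $\omega>0$ and a gain $k>0$. It operates in the sector $ex\ge x^2/k$. It is in gain mode when $x=ke$ and $\omega e^2>ke\dot e$, and otherwise $\dot x=\omega e$ [5].

A *trajectory* is a locally Lipschitz pair $(e,x)$ that obeys these rules almost everywhere (a.e.). Since $\dot x=k\dot e$ a.e. on the set where $x=ke$, the rules are equivalent to the following:

- **(H1)** $x$ lies between $0$ and $ke$;
- **(H2)** $\dot x=\omega e$ whenever $x\ne ke$;
- **(H3)** $\frac{d}{dt}|x|\le\omega|e|$ a.e.

## III. HIGS-BASED CONTROLLERS

### A. System model and main result

Let $(A,B,C,J)$ be a realization, not necessarily minimal, of $K(s)=J+C(sI-A)^{-1}B$. Its *HIGS version* is

$$e=Ax+Bw,\qquad u=Cx+Jw, \tag{3}$$

where each pair $(e_i,x_i)$ is a trajectory of a HIGS with parameters $\omega_i,k_i>0$. When $\omega=\mathbf 1$ and all elements are in integrator mode, (3) is the original linear controller. It is connected to the plant (1) by $w=y$.

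We call the realization *admissible* if

$$\det(I-\Theta A)\ne0\qquad\text{for all }\theta\ge0 .$$

This says that the algebraic equations of the elements in gain mode are uniquely solvable, for every combination of modes and all gains. By continuity, the determinant is then positive. Define

$$a(\theta)=C(I-\Theta A)^{-1},\qquad b(\theta)=(I-A\Theta)^{-1}B,\qquad \kappa(\theta)=C\Theta b(\theta).$$

Direct calculation gives, for $\sigma>0$ and $\theta,\theta'\ge0$,

$$K(\sigma)=J+\kappa(\mathbf 1/\sigma),\qquad \kappa(\theta)-\kappa(\theta')=a(\theta)(\Theta-\Theta')b(\theta'). \tag{4}$$

The *DC gain* of (3) is its gain when all elements are in gain mode, namely

$$K_h=J+\kappa(k).$$

A pair $(x,w)$ is *consistent* if (H1) holds for every element. Equivalently, for some $0\le\theta\le k$,

$$x=\Theta e,\qquad e=b(\theta)w,\qquad Cx=\kappa(\theta)w. \tag{5}$$

**Definition 1.** The system (3) is *NI* if $J=J^T$ and there is a function $V(x)\ge0$, defined on the states that occur in consistent pairs, such that every trajectory satisfies

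$$V(x(t_2))-V(x(t_1))\le\int_{t_1}^{t_2}w^TC\dot x\,dt\qquad(t_1\le t_2).$$

Unlike [9, Definition 1], this definition does not require $V$ to be smooth or positive definite. A semidefinite storage function is already used in [9] for two HIGS in series.

**Theorem 1.** *Let $K(s)$ be a nonconstant, proper, real-rational SISO transfer function. The following are equivalent.*

- *(a) $K$ has no pole in $(0,\infty)$, and $K'(\sigma)<0$ for all $\sigma>0$.*
- *(b) $K$ has an admissible realization whose HIGS version is NI for all $\omega,k>0$.*
- *(c) $K$ has an admissible realization whose HIGS version is NI for $\omega=\mathbf 1$ and all $k>0$.*

*These conditions imply the following, and one realization serves for both (b) and (d).*

- *(d) $K$ has an admissible realization whose HIGS version, for all $\omega,k>0$, globally exponentially stabilizes every NI plant with $K_hG(0)<1$.*

*For that realization, the loop is not asymptotically stable if $K_hG(0)\ge1$. If $K$ is positive wherever it is finite on $(0,\infty)$, then (d) also implies (a).*

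The proof is completed in Section VI.

### B. Existence of solutions

Fix an admissible realization and parameters $\omega,k>0$. We do not need uniqueness of solutions, since our dissipation and stability estimates hold for every solution.

**Lemma 2.** *For every $(x,w)$, the equations*

$$\xi_i=\operatorname{med}\{0,x_i,k_i\eta_i\},\qquad \eta=A\xi+Bw \tag{6}$$

*have a unique solution $\xi(x,w)$, which is globally Lipschitz in $(x,w)$. The pair $(\xi,w)$ is consistent, and $\xi=x$ if $(x,w)$ is consistent.*

*Proof.* The right-hand side of the first equation is a bounded continuous function of $\xi$, so Brouwer's theorem gives a solution. The median is nondecreasing and 1-Lipschitz in each argument. Hence the differences between two solutions and their data satisfy

$$\Delta\xi=\Theta(A\Delta\xi+B\Delta w)+T\Delta x$$

for some $0\le\theta\le k$ and some diagonal $0\le T\le I$. The matrices $(I-\Theta A)^{-1}$ are bounded on this set of $\theta$. This proves uniqueness and the Lipschitz property. The other claims follow directly from (6). ∎

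**Lemma 3.** *Trajectories of (3) satisfy*

$$\|x\|+\|e\|\le c\|w\|,\qquad \|\dot x\|\le c(\|w\|+\|\dot w\|)\quad\text{a.e.} \tag{7}$$

*A locally Lipschitz, locally uniform limit of trajectories is a trajectory. From every consistent initial condition, a solution exists on $[0,\infty)$ for each locally Lipschitz input. The same is true when (3) is connected to a linear system with no direct feedthrough from $x$ to $w$.*

*Proof.* The first bound follows from (5). Almost everywhere, each $\dot x_i$ equals $\omega_ie_i$ or $k_i\dot e_i$. Solving these equations by admissibility gives the second bound. Condition (H1) and the integrated form of (H3) pass to limits. So does (H2), on each compact interval where the limit has $x_i\ne k_ie_i$.

For existence, take a step size $h$, advance any linear states by Euler's method, and set

$$x^{\nu+1}=\xi\big(x^\nu+h\operatorname{diag}(\omega)e^\nu,\ w^{\nu+1}\big).$$

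This is an implicit form of the trimodal discrete-time HIGS (see [8]). All iterates are consistent, so $\|x^\nu\|\le c\|w^\nu\|$. They are therefore bounded on bounded time intervals, uniformly in $h$. By Lemma 2,

$$\|x^{\nu+1}-x^\nu\|\le c\big(h\|w^\nu\|+\|w^{\nu+1}-w^\nu\|\big).$$

By the Arzelà–Ascoli theorem, a subsequence of the linear interpolants converges as $h\to0$. The limit is locally Lipschitz and satisfies the linear equations and (H1). It satisfies (H3) because $|x_i^{\nu+1}|\le|x_i^\nu|+h\omega_i|e_i^\nu|$.

Suppose that the limit has $0\le x_i(t)<k_ie_i(t)$. For small $h$ and steps near $t$, we then have $0\le x_i^\nu+h\omega_ie_i^\nu<k_ie_i^{\nu+1}$. Hence $x_i^{\nu+1}=x_i^\nu+h\omega_ie_i^\nu$. This and the case of opposite signs give (H2). ∎

## IV. MONOTONE REALIZATIONS

**Definition 2.** An admissible realization of a nonconstant SISO transfer function is *monotone* if $a(\theta)\ge0$ and $b(\theta)\ge0$ for all $\theta\ge0$.

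For such a realization, (4) shows that $\kappa$ is nondecreasing in each variable. Also, $\kappa(0)=0$ and $\kappa(\theta)>0$ for $\theta>0$. Indeed, otherwise $\kappa(\mathbf 1/\sigma)$ would vanish for all large $\sigma$, and $K$ would be constant. By (5), a consistent pair with $w\ge0$ has $x\ge0$ and $e\ge0$.

### A. NI property

For $x\ge0$ and $\ell\ge0$, let

$$R(x,\ell)=C\xi(x,\ell).$$

This is the value of $Cx$ that remains if the input drops suddenly to $\ell$. For a consistent pair with $w\ge0$, define

$$V(x)=\int_0^w\big(Cx-R(x,\ell)\big)\,d\ell,\qquad V(-x)=V(x). \tag{8}$$

Since $B=b(0)\ge0$, the pair $(x,\ell)$ is consistent for all $\ell\ge w$. The integrand therefore vanishes for $\ell\ge w$, and $V$ does not depend on the choice of $w$. By Lemma 2, it is locally Lipschitz as a function of the consistent pair. Put

$$\delta(x,w)=wCx-2V(x),\qquad \mu=\min_i\,\omega_i/k_i .$$

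**Theorem 2.** *The HIGS version of a monotone realization is NI for all $\omega,k>0$. More precisely:*

*(i) On consistent pairs, $V\ge0$, $\delta\ge0$, and*

$$0\le wCx-V(x)\le\tfrac12\kappa(k)w^2 .$$

*The last inequality is an equality if $x_i=k_ie_i$ for all $i$.*

*(ii) Along every trajectory, $\dot V\le wC\dot x-\mu\delta$ a.e.*

*(iii) If $w(t_0)=0$ and $w(t_1)\ne0$ for some $t_1>t_0$, then $\delta>0$ at some time in $(t_0,t_1]$.*

*Proof.* Let $x\ge0$ and $\ell\ge0$. Since $(\xi,\ell)$ is consistent, we have $\eta\ge0$, and so $\xi_i=\min\{x_i,k_i\eta_i\}$. Let $S=\{i:\xi_i=k_i\eta_i\}$. Let $\theta^S$ agree with $k$ on $S$ and vanish elsewhere, and let $E$ be the diagonal projection onto the indices outside $S$. Then

$$\xi=\Theta^S(A\xi+B\ell)+Ex. \tag{9}$$

Along any Lipschitz path $(x,\ell)$, the derivatives satisfy the same relation a.e.:

$$\xi'=\Theta^S(A\xi'+B\ell')+Ex'. \tag{10}$$

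Indeed, for $i\notin S$ we have $\xi_i=x_i$ nearby. For $i\in S$, the nonnegative function $k_i\eta_i-\xi_i$ is at a zero, so its derivative vanishes if it exists.

*(i)* By symmetry, take $w\ge0$. With $x$ fixed, (9) and (10) give, for almost all $\ell$,

$$\partial_\ell\eta=b(\theta^S)\ge0,\qquad \partial_\ell R=\kappa(\theta^S)\in[0,\kappa(k)], \tag{11}$$

$$R-\ell\,\partial_\ell R=\rho(x,\ell):=a(\theta^S)Ex\ge0 .$$

Also, $R(x,0)=0$ and $R(x,w)=Cx$. Hence $V\ge0$, and $wCx-V=\int_0^wR\,d\ell$ obeys the stated bounds. If $x=\operatorname{diag}(k)b(k)w$, then $\xi=\operatorname{diag}(k)b(k)\ell$ solves (6) for $0\le\ell\le w$, which gives the equality case. Integration by parts yields

$$\int_0^w\rho\,d\ell=2\int_0^wR\,d\ell-wCx=\delta(x,w). \tag{12}$$

In particular, $\delta\ge0$.

*(ii)* Consider an interval $[t_1,t_2]$ on which $w>0$, and fix $\ell>0$. At a time when $w>\ell$, (11) shows that every $i\notin S$ satisfies

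$$x_i=\xi_i<k_i\eta_i(x,\ell)\le k_i\eta_i(x,w)=k_ie_i .$$

Thus every element on which $R$ depends is integrating, and (H2) gives $\dot x_i=\omega_ie_i\ge\mu x_i$. By (10),

$$\tfrac{d}{dt}R(x(t),\ell)=a(\theta^S)E\dot x\ge\mu\rho\qquad\text{a.e. on }\{w>\ell\}.$$

On $\{w\le\ell\}$, the function $Cx-R(x,\ell)$ vanishes, so its derivative vanishes a.e. there. Consequently,

$$\big[Cx-R(x,\ell)\big]_{t_1}^{t_2}\le\int_{[t_1,t_2]\cap\{w>\ell\}}(C\dot x-\mu\rho)\,dt .$$

Integrate over $\ell>0$, and use Fubini's theorem and (12). This proves (ii) where $w>0$, and symmetry covers $w<0$. On $\{w=0\}$ we have $V=\delta=0$, and hence $\dot V=0$ a.e.

*(iii)* After moving $t_0$ to the last zero of $w$ before $t_1$, we may assume that $w>0$ on $(t_0,t_1]$. For small $h>0$, let $t$ maximize $w$ on $[t_0,t_0+h]$. Since $x(t_0)=0$, (H3) and (7) give $\|x(t)\|\le ch\,w(t)$.

If $h$ is small, the pair $(x(t),w(t)/2)$ is consistent. Indeed, the constraints with $B_i=0$ do not involve $w$, and those with $B_i>0$ hold by the preceding bound. Applying (i) to this pair gives $2V\le\frac12wCx$. Hence $\delta\ge\frac12wCx$ at time $t$.

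It remains to show that $Cx(t)>0$. If $e_i(t)>0$ and $x_i(t)=0$, then (H2) would make $x_i$ negative just before $t$, contrary to (H1). Thus $x_i(t)>0$ whenever $e_i(t)>0$, and (5) holds with some $\theta>0$. Therefore $Cx(t)=\kappa(\theta)w(t)>0$. ∎

### B. Stability of the interconnection with an NI plant

We prove stability in a form that also covers MIMO plants. Let $J=J^T$, and let $v_1,\dots,v_L$ span $\mathbb R^m$. Consider

$$u=Jw+\sum_{j=1}^Lv_ju_j,\qquad w_j=v_j^Tw, \tag{13}$$

where each channel from $w_j$ to $u_j$ is the HIGS version of a monotone realization with zero feedthrough and DC gain $\kappa_j$. Then $K_h=J+\sum_j\kappa_jv_jv_j^T$. The SISO case is $m=L=1$ and $v_1=1$.

**Theorem 3.** *Connect an NI plant (1) to the controller (13), with arbitrary positive HIGS parameters. If $\lambda_{\max}(K_hG(0))<1$, then there is $\alpha>0$ such that every solution satisfies*

$$\|z(t)\|+\|x(t)\|\le c\exp(-\alpha t)\|z(0)\| .$$

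*Otherwise, the origin is not asymptotically stable.*

*Proof.* Following the form of Lyapunov function used in [4] and [9], let

$$W=\tfrac12z^TY^{-1}z-\tfrac12y^TJy+\sum_j(V_j-w_ju_j).$$

Let $\mu$ be the least ratio $\omega_i/k_i$ over all channels, and put $\Pi=Y^{-1}-C_p^TK_hC_p$. By (2) and Theorem 2,

$$\tfrac12z^T\Pi z\le W\le c\|z\|^2,\qquad \dot W\le-\mu\sum_j\delta_j\le0. \tag{14}$$

Since $G(0)=C_pYC_p^T$, we have $\Pi>0$ if and only if $\lambda_{\max}(K_hG(0))<1$.

***Case 1: $\Pi$ is not positive definite.*** Initialize every HIGS with $x_i=k_ie_i$. Then $W=\frac12z^T\Pi z$ and $\dot z=A_pY\Pi z$ at time zero. If $\Pi$ is singular, we obtain a nonzero equilibrium. Otherwise, we can arrange $W(0)<0$, and (14) prevents convergence to zero. These initial conditions can be scaled to be arbitrarily small.

***Case 2: $\Pi>0$.*** We claim that, for some integer $\nu\ge1$, all solutions satisfy $W(\nu)\le(1-1/\nu)W(0)$. Iterating this inequality and using (7) and (14) proves the theorem.

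Suppose that the claim fails. Multiples of solutions are solutions, so for each $\nu$ there is a solution with $W(0)=1$ and $W(\nu)>1-1/\nu$. By (7) and (14), these solutions are uniformly bounded and uniformly Lipschitz. By Lemma 3, a subsequence converges locally uniformly to a bounded solution with $W\equiv1$.

Along this solution, every $\delta_j$ vanishes identically. By Theorem 2(iii), no $w_j$ changes sign. By (5), $u_j$ lies between $0$ and $\kappa_jw_j$. Hence, for each $T$,

$$\int_0^Tu_j\,dt=\lambda_j\int_0^Tw_j\,dt\qquad\text{for some }\lambda_j\in[0,\kappa_j].$$

Put $\Lambda=J+\sum_j\lambda_jv_jv_j^T$. Integrating (1) gives

$$(I-G(0)\Lambda)\int_0^Ty\,dt=C_pA_p^{-1}\big(z(T)-z(0)\big).$$

Since $\Lambda\le K_h$ and $G(0)\ge0$, all eigenvalues of $G(0)\Lambda$ are less than one. The possible matrices $\Lambda$ lie in a compact set on which this holds. Therefore $\int_0^Ty\,dt$ is bounded in $T$.

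Each $w_j$ has constant sign, so it is integrable on $[0,\infty)$. Since the $v_j$ span $\mathbb R^m$, both $y$ and $u$ are integrable. By observability, choose $H$ with $A_p-HC_p$ Hurwitz. The equation

$$\dot z=(A_p-HC_p)z+Hy+B_pu$$

now gives $z\to0$. This contradicts $W\equiv1$. ∎

## V. SYNTHESIS BY NESTED IRC LOOPS

A block diagram is *nested* if it is built from integrators and positive gains by finitely many parallel connections, series connections and IRC loops.

**Lemma 4.** *A nested diagram with a nonconstant transfer function defines a monotone realization.*

*Proof.* Replace the $i$th integrator by the static relation $x_i=\theta_ie_i+d_i$, where $\theta_i\ge0$ and $d_i$ is an auxiliary input. We show by induction that the equations of the diagram are uniquely solvable, and that the gains $g$ from $w$ to $u$, $a$ from $d$ to $u$, and $b$ from $w$ to $e$ are nonnegative.

This is clear for an integrator or a gain. Parallel and series connections preserve solvability. So does an IRC loop, because $1-Dg_1\ge1$. In terms of the gains of the component diagrams, the new gains are as follows.

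| Connection | $g$ | $a$ | $b$ |
|---|---|---|---|
| Parallel | $g_1+g_2$ | $(a_1,a_2)$ | $(b_1,b_2)$ |
| Series, 1 before 2 | $g_1g_2$ | $(g_2a_1,a_2)$ | $(b_1,g_1b_2)$ |
| IRC loop | $g_1/(1-Dg_1)$ | $a_1/(1-Dg_1)$ | $b_1/(1-Dg_1)$ |

All entries are nonnegative. Solving at $\theta=0$ gives the matrices $(A,B,C,J)$. Solvability for general $\theta$ is admissibility, and the gains $a$ and $b$ are $a(\theta)$ and $b(\theta)$. ∎

**Remark 1.** Both architectures of [9] are nested. In the notation of [9], their DC gain is $g/(1-Dg)$, where $g=k_h$ for the IRC and $g=k_p+k_{h1}+k_{h2}k_{h3}$ for the PII²RC. By Theorem 3, either loop is globally exponentially stable if and only if $g\,(G(0)+D)<1$. The positive integrator frequencies are arbitrary, and no relation between the cascaded elements is needed.

A quotient of polynomials is increasing on $(0,\infty)$ if the denominator has positive coefficients and the ratios of corresponding coefficients increase [16]. We need the following converse.

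**Lemma 5.** *Let $P,Q$ be real polynomials with $P(0)=0$, $Q>0$ on $[0,\infty)$, and $(P/Q)'>0$ on $(0,\infty)$. Write*

$$(1+\tau)^NP(\tau)=\sum_jp_j\tau^j,\qquad (1+\tau)^NQ(\tau)=\sum_{j=0}^{M}q_j\tau^j,$$

*where $M=N+\deg Q$. For all large $N$, we have $p_j\ge0$ for all $j$, $q_0,\dots,q_M>0$, and*

$$0=\frac{p_0}{q_0}\le\frac{p_1}{q_1}\le\dots\le\frac{p_M}{q_M}.$$

*Proof.* Denote the coefficients of $P$ and $Q$ by $P_\alpha$ and $Q_\beta$. Let $r\ge1$ be the order of the zero of $P$ at the origin. Both $Q$ and $P/\tau^r$ are positive on $[0,\infty)$. Pólya's theorem [14] states that such a polynomial has only positive coefficients after multiplication by $(1+\tau)^N$, for all large $N$. It remains to prove that $p_{j+1}q_j-p_jq_{j+1}\ge0$ for $0\le j<M$.

Take binomial coefficients to be zero outside their usual range. For every integer $l$,

$$\binom Nl=\frac{l+1}{N+1}\binom{N+1}{l+1},\qquad \binom N{l+1}=\frac{N-l}{N+1}\binom{N+1}{l+1}.$$

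We have $p_j=\sum_\alpha P_\alpha\binom N{j-\alpha}$, and similarly for $q_j$. With $\gamma_\alpha=\binom{N+1}{j+1-\alpha}$, substitution gives

$$(N+1)(p_{j+1}q_j-p_jq_{j+1})=\sum_{\alpha,\beta}(\alpha-\beta)P_\alpha Q_\beta\,\gamma_\alpha\gamma_\beta. \tag{15}$$

Compare this with

$$U(\tau):=\tau(P'Q-PQ')=\sum_{\alpha,\beta}(\alpha-\beta)P_\alpha Q_\beta\,\tau^{\alpha+\beta},$$

which is positive for $\tau>0$. Suppose that (15) is negative along a sequence of pairs $(N,j)$ with $N\to\infty$. We may assume that $j/N\to\lambda\in[0,1]$. Note that

$$(N+1-j+\alpha)\gamma_{\alpha+1}=(j+1-\alpha)\gamma_\alpha .$$

***Case 1: $0<\lambda<1$.*** Here $\gamma_{\alpha+1}/\gamma_\alpha\to\tau:=\lambda/(1-\lambda)$. So (15), divided by $\gamma_0^2$, tends to $U(\tau)>0$.

***Case 2: $\lambda=0$.*** Here $0\le\gamma_{\alpha+1}\le o(1)\gamma_\alpha$. So (15) equals $\gamma_r\gamma_0\,(rP_rQ_0+o(1))$, which is eventually nonnegative.

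***Case 3: $\lambda=1$.*** Here $0\le\gamma_\alpha\le o(1)\gamma_{\alpha+1}$. Subtracting a constant multiple of $Q$ from $P$ changes neither (15) nor $U$. We may therefore assume that $\bar\alpha=\deg P$ and $\bar\beta=\deg Q$ differ. Then $U_*=(\bar\alpha-\bar\beta)P_{\bar\alpha}Q_{\bar\beta}$ is the leading coefficient of $U$, so it is positive. Now (15) equals $\gamma_{\bar\alpha}\gamma_{\bar\beta}(U_*+o(1))$, which is eventually nonnegative.

Each case is a contradiction. ∎

**Theorem 4.** *If $K$ satisfies condition (a) of Theorem 1, then $K(s)-K(\infty)$ is the transfer function of a nested diagram.*

*Proof.* Write $K(1/\tau)-K(\infty)=P(\tau)/Q(\tau)$ in lowest terms. By properness and (a), we may take $Q>0$ on $[0,\infty)$, and Lemma 5 applies. Fix a large $N\ge1$. For $1\le j\le M$, define

$$H_j(s)=\frac1{q_0s^j+q_1s^{j-1}+\dots+q_{j-1}s}.$$

Each $H_j$ has a nested diagram, because

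$$H_1=\frac1{q_0s},\qquad H_{j+1}=\frac1s\cdot\frac{H_j}{1+q_jH_j}.$$

Hence so do

$$F_j=H_j\sum_{l=j}^Mq_ls^{j-l}\qquad\text{and}\qquad T_j=\frac{F_j}{1+F_j}=\frac{\sum_{l=j}^Mq_ls^{-l}}{\sum_{l=0}^Mq_ls^{-l}} .$$

Summation by parts gives

$$K(s)-K(\infty)=\sum_{j=1}^M\left(\frac{p_j}{q_j}-\frac{p_{j-1}}{q_{j-1}}\right)T_j(s)+\sum_{j>M}\frac{p_j}{q_M}\,s^{M-j}\,T_M(s).$$

By Lemma 5, all coefficients are nonnegative. After zero terms are omitted, this is a parallel connection of nested diagrams. ∎

**Corollary 1.** *Every nonconstant SISO linear NI controller satisfies (a), and hence has a monotone realization.*

*Proof.* By Lemma 1, $Z(s)=s(K(s)-K(\infty))$ is a nonzero proper positive real function. It maps the open right half-plane into itself. The Schwarz–Pick lemma gives $\sigma Z'(\sigma)\le Z(\sigma)$, with equality only if $Z$ is a positive multiple of $s$. Properness excludes this. Thus $K'(\sigma)=(\sigma Z'(\sigma)-Z(\sigma))/\sigma^2<0$. Apply Theorem 4 and Lemma 4, noting that the feedthrough does not affect $a$ or $b$. ∎

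The HIGS version also retains the roll-off of the linear controller.

**Corollary 2.** *Suppose that a nested diagram has relative degree $r$. If $w(t_0)=0$ and $0\le t-t_0\le1$, then its HIGS version satisfies*

$$|u(t)|\le c\,(t-t_0)^r\max_{[t_0,t]}|w| .$$

*In particular, its response to $\sin\Omega t$ is $O(\Omega^{-r})$ as $\Omega\to\infty$, uniformly in time.*

*Proof.* We use induction on the diagram. The bound is clear for a gain, and it follows from (H1) and (H3) for a HIGS. All signals vanish at $t_0$, so exponents add in series. In parallel, the smaller exponent applies. This is the relative degree of the sum, since nested transfer functions are positive on $(0,\infty)$. An IRC loop preserves the relative degree. Its inner input is $w/(1-Dg_1(\theta))$ for some $\theta\ge0$, and so has modulus at most $|w|$. ∎

## VI. NECESSITY OF THE REAL-AXIS CONDITION

In this section, the realization is admissible but otherwise arbitrary. Admissibility excludes positive real eigenvalues of $A$, so $K$ has no pole in $(0,\infty)$. By (4), $\partial\kappa/\partial\theta_i=a_ib_i$.

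**Lemma 6.** *Suppose that $K$ is SISO and nonconstant, and that $K'(\sigma_0)\ge0$ for some $\sigma_0>0$. Then there are vectors $k$ arbitrarily close to $\theta^*=\mathbf 1/\sigma_0$ such that, for some $i$,*

$$a_i(k)b_i(k)<0,\qquad k_i>k_j\quad(j\ne i),$$

*and each $b_j$ is either nonzero at $k$ or identically zero.*

*Proof.* Let $\chi(\theta)=\det(I-\Theta A)>0$. By Cramer's rule, $\chi a_i$ and $\chi b_i$ are polynomials that are affine in each variable and independent of $\theta_i$. In particular, they are harmonic.

Suppose that all products $a_ib_i$ are nonnegative near $\theta^*$. Their sum at $\theta^*$ is $-\sigma_0^2K'(\sigma_0)\le0$, so all of them vanish there. If $b_i(\theta^*)\ne0$, then $\chi a_i$ has a local extremum with value zero at $\theta^*$. The maximum principle gives $a_i\equiv0$. Hence (4) yields

$$\kappa(\theta)-\kappa(\theta^*)=\sum_ia_i(\theta)(\theta_i-\theta_i^*)b_i(\theta^*)=0$$

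for all $\theta\ge0$. This makes $K$ constant, a contradiction.

Thus every small open cube centered at $\theta^*$ contains a point where some $a_ib_i$ is negative. The sign does not depend on $\theta_i$, so we may make this coordinate the largest while staying in the cube. A further small perturbation avoids the zero sets of the nonzero polynomials $\chi b_j$. ∎

*Proof of Theorem 1.* Assume (a). Theorem 4 and Lemma 4 give a monotone realization with $J=K(\infty)$. Theorem 2 gives (b). Theorem 3 gives (d) and the statement about $K_hG(0)\ge1$. Clearly, (b) implies (c).

Now suppose that (a) fails, and consider any admissible realization. Then $K'(\sigma_0)\ge0$ for some $\sigma_0>0$. Take $\omega=\mathbf 1$, and take $k$ and $i$ from Lemma 6. Let $\theta(\vartheta)$ be $k$ with its $i$th entry replaced by $\vartheta$. Choose $\mathcal I=[k_i-\epsilon,k_i]\subset(0,\infty)$ so short that, on $\mathcal I$, we have $\vartheta>k_j$ for all $j\neq i$ and none of the nontrivial $b_j(\theta(\vartheta))$ vanishes. Since the sign of $a_ib_i$ does not depend on $\vartheta$,

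$$\kappa(\theta(\vartheta))>\kappa(k)\qquad\text{for }\vartheta\in\mathcal I,\ \vartheta<k_i. \tag{16}$$

For a smooth function $\vartheta(t)\in\mathcal I$, put $\theta=\theta(\vartheta(t))$ and

$$w(t)=\frac{1}{\vartheta|b_i(\theta)|}\exp\int_0^t\frac{dt'}{\vartheta(t')},\qquad e=b(\theta)w,\qquad x=\Theta e. \tag{17}$$

Then $e=Ax+Bw$, and (H1) holds. Also, $\dot x_i=x_i/\vartheta=e_i$, so element $i$ integrates. For $j\ne i$, we have $x_j=k_je_j$. The logarithmic derivatives of $w$ and of each nonzero $|e_j|$ equal $1/\vartheta+O(|\dot\vartheta|)$. If $\vartheta$ varies slowly enough, then $w$ increases, and the logarithmic derivative of $|e_j|$ is less than $1/k_j$ for $j\ne i$. The latter is (H3). Thus (17) is a trajectory.

*Failure of (c).* Let $\vartheta$ start at $k_i$, decrease slowly, and return slowly to $k_i$. Then decrease $w$ to its initial value with $\theta=k$. This last segment satisfies (H1)–(H3), since no $|x_j|$ increases. The whole trajectory is closed in $(x,w)$. Integration by parts and (16) give

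$$\oint wC\dot x\,dt=-\oint\kappa(\theta)\,w\,dw=-\oint\big(\kappa(\theta)-\kappa(k)\big)w\,dw<0 .$$

Hence no storage function exists.

*Failure of (d).* Suppose also that $K(\sigma_0)>0$. Choose $k$ so close to $\theta^*$ that $K_h>0$. Fix a constant $\vartheta<k_i$ in $\mathcal I$. By (16), there are $\beta>K_h$ and $m_0>0$ with

$$m_0/\vartheta^2+\beta=J+\kappa(\theta).$$

The mass-spring plant $G(s)=1/(m_0s^2+\beta)$ is NI and satisfies $K_hG(0)<1$. However, (17) with $y=w$ is a closed-loop solution, and it grows like $\exp(t/\vartheta)$. ∎

## VII. MIMO CONTROLLERS AND PARTIAL REPLACEMENT

In this section, $K(s)$ is a proper real-rational $m\times m$ matrix with no pole at the origin.

### A. MIMO controllers

**Lemma 7.** *If $K$ has an admissible realization whose HIGS version is NI for $\omega=\mathbf 1$ and all $k$, then $K(s)=K(s)^T$.*

*Proof.* Fix $k=\mathbf 1/\sigma$, and choose $w_0$ that is not annihilated by any nonzero row of $b(k)$. Let $w$ move slowly, in either direction, around a small closed curve near $w_0$. Then $x=\operatorname{diag}(k)b(k)w$ satisfies (H1)–(H3). Definition 1 gives $\oint w^T\kappa(k)\,dw=0$ for all such curves, so $\kappa(k)$ is symmetric. By (4), $K(\sigma)$ is symmetric for all $\sigma>0$. ∎

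**Theorem 5.** *Assume that $K'(0)$ and $\lim_{s\to\infty}s(K(s)-K(\infty))$ are nonsingular. Then $K$ has an admissible realization whose HIGS version is NI for all $\omega,k>0$ if and only if $K=K^T$, $K$ has no pole in $(0,\infty)$, and $K'(\sigma)<0$ for all $\sigma>0$. In that case, the HIGS version can be chosen of the form (13), so Theorem 3 applies.*

*Proof. Necessity.* Admissibility excludes positive real poles, and Lemma 7 gives symmetry. Restrict the input to multiples of a vector $v$. This shows that $(A,Bv,v^TC,v^TJv)$ satisfies (c). By Theorem 1, $v^TKv$ is constant or has a negative derivative on $(0,\infty)$. Hence $K'(\sigma)\le0$ for all $\sigma>0$. If $v^TK'(\sigma_0)v=0$ at one point, then $v^TKv$ is constant, and semidefiniteness gives $K'(\sigma)v\equiv0$. Since $K'(0)$ is nonsingular, $v=0$.

*Sufficiency.* Let $\Phi(\tau)=K(1/\tau-1)-K(\infty)$. This matrix has no pole in $[0,1]$, and $\Phi(0)=0$. We have $\Phi'>0$ on $(0,1)$, and the nonsingularity assumptions extend this to the endpoints.

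Fix vectors $v_1,\dots,v_{L_0}$ such that the matrices $v_jv_j^T$ form a basis of the symmetric matrices. At any $\tau_0\in[0,1]$, subtract a small positive multiple of $\sum_{j\le L_0}v_jv_j^T$ from $\Phi'(\tau_0)$. The remainder is a sum of positive semidefinite matrices of rank one. For $\tau$ near $\tau_0$, we can represent $\Phi'(\tau)$ by adjusting only the basis coefficients, which remain positive. A finite partition of unity then gives

$$\Phi'(\tau)=\sum_{j=1}^L\gamma_j(\tau)v_jv_j^T\qquad(0\le\tau\le1),$$

with continuous $\gamma_j\ge0$, and with $\gamma_j>0$ for $j\le L_0$.

For $j>L_0$, choose a polynomial $\phi_j$ with $\phi_j(0)=0$ whose derivative is positive and uniformly close to $\gamma_j$ on $[0,1]$. Define $\phi_1,\dots,\phi_{L_0}$ as the basis coordinates of $\Phi-\sum_{j>L_0}\phi_jv_jv_j^T$. These functions are rational, have no pole in $[0,1]$, and vanish at zero. Their derivatives are close to $\gamma_1,\dots,\gamma_{L_0}$, and hence positive. Therefore

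$$K(s)=K(\infty)+\sum_{j=1}^L\phi_j\!\left(\frac1{1+s}\right)v_jv_j^T,$$

where each scalar coefficient is strictly proper and satisfies (a). Theorem 4 and Lemma 4 give a controller of the form (13). It is admissible, and the sum of the channel storage functions shows that it is NI. ∎

### B. Partial replacement

We now allow any subset of the integrators to remain linear, so that $\dot x_i=e_i$ for those indices. Definition 1 is used unchanged. Solutions exist by Lemma 3, since principal submatrices of $A$ inherit admissibility.

**Theorem 6.** *The controller $K$ has an admissible realization that is NI for every subset of replaced integrators, including the empty one, and for all positive HIGS parameters, if and only if $K$ is a symmetric linear NI system.*

*Proof. Necessity.* Replacing all integrators gives symmetry by Lemma 7. If none is replaced, then $\int_0^Tw^TC\dot x\,dt\ge-V(0)$ from the zero state. Scaling the input shows that the integral is nonnegative. So $s(K(s)-J)$ is positive real, and $K$ is NI by Lemma 1.

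*Sufficiency.* The constant case is trivial. Otherwise, apply Lemma 1 to a minimal realization of $K$. It gives

$$Z(s):=\frac{K(0)-K(s)}s=C(sI-A)^{-1}YC^T,\qquad AY+YA^T\le0 .$$

Thus $Z$ is strictly proper, symmetric and positive real. By [12, Part II], such a function has a minimal realization that is both internally passive and internally reciprocal. That is, $Z=C_0(sI-A_0)^{-1}C_0^T$ with

$$A_0=\begin{bmatrix}-R_1&X\\-X^T&-R_2\end{bmatrix},\qquad C_0=\begin{bmatrix}C_1&0\end{bmatrix},\qquad R_1\ge0,\quad R_2\ge0 .$$

Hence $K(s)=J-C_0(sI-A_0)^{-1}A_0C_0^T$. With $f=C_1^Tw-q$, this is realized by

$$\dot q=R_1f+Xp,\qquad \dot p=X^Tf-R_2p,\qquad u=Jw+C_1q .$$

By the spectral decompositions of $R_1$ and $R_2$, the transfer matrix from $f$ to $q$ is $\sum_j\psi_j(s)v_jv_j^T$. Here each $\psi_j$ is $1/s$ or $1/(s(s+r))$ with $r\ge0$.

Realize each $\psi_j$ separately, with input $w_j=v_j^Tf$ and output $u_j$, and put $q=\sum_jv_ju_j$. For a second-order block, use $e_1=w_j-rx_1$, $e_2=x_1$ and $u_j=x_2$. Each block is nested, so its static gain $g_j(\theta)$ is nonnegative. The matrix $I+\sum_jg_jv_jv_j^T$ is therefore invertible, and the whole realization is admissible.

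We claim that each block has a storage function $V_j\ge0$ with $\dot V_j\le w_j\dot u_j$. For a linear integrator, take $V_j=0$. If all integrators of a block are replaced, use Theorem 2. Three cases remain for a second-order block.

***Case 1: neither integrator is replaced.*** Take $V_j=x_1^2/2$. Then $\dot V_j=w_j\dot x_2-rx_1^2$.

***Case 2: only the first is replaced.*** By (H1), $w_j\dot x_2=(e_1+rx_1)x_1\ge0$. Take $V_j=0$.

***Case 3: only the second is replaced,*** with parameters $\omega,k$. Here $w_j=\dot x_1+rx_1$. Take

$$V_j=\frac\omega2\left(x_1^2-\frac{x_2^2}{k^2}\right)+\frac r{2k}x_2^2\ge0 .$$

Where $x_2\ne kx_1$, we have $\dot x_2=\omega x_1$ and $0\le x_1x_2\le kx_1^2$. Hence $\dot V_j\le\omega x_1(\dot x_1+rx_1)=w_j\dot x_2$. Almost everywhere on $\{x_2=kx_1\}$, we have $\dot V_j=w_j\dot x_2-k\dot x_1^2$.

This proves the claim. Finally, $V=\frac12\|q\|^2+\sum_jV_j$ satisfies $\dot V\le(q+f)^T\dot q=w^TC_1\dot q$. ∎

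Theorem 6 concerns the NI property only. Asymptotic stability needs further assumptions, since it already fails when a lossless linear controller is connected to a lossless plant.

## VIII. EXAMPLE

Consider the third-order Butterworth controller and the mass-spring plant

$$K(s)=\frac{\Gamma}{s^3+2s^2+2s+1},\quad\Gamma>0,\qquad G(s)=\frac4{s^2+4}.$$

The linear positive feedback loop has the characteristic polynomial

$$s^5+2s^4+6s^3+9s^2+8s+4-4\Gamma .$$

The first column of its Routh array contains $(3-8\Gamma)/3$, followed by $-8\Gamma(3+2\Gamma)/(3-8\Gamma)$. These cannot both be positive. So the linear loop is not asymptotically stable for any $\Gamma>0$.

The controller satisfies (a), and its companion realization

$$e_1=w-2x_1-2x_2-x_3,\qquad e_2=x_1,\qquad e_3=x_2,\qquad u=\Gamma x_3$$

consists of three nested IRC loops. Its HIGS version has the DC gain

$$K_h=\frac{\Gamma k_1k_2k_3}{1+2k_1+2k_1k_2+k_1k_2k_3}<\Gamma .$$

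Let $\Gamma\le1$. By Theorem 3, the HIGS version globally exponentially stabilizes this plant, and every other SISO NI plant with $G(0)\le1$, for all positive values of its six parameters. By Corollary 2, its response to $\sin\Omega t$ is $O(\Omega^{-3})$. No nonzero linear NI controller rolls off this fast.

In contrast, a nonconstant notch or band-pass filter with $K(0)=K(\infty)$ violates (a). Every admissible realization of such a filter has a HIGS version that fails to be NI for some gains.

**Remark 2.** Replacing all integrators need not increase the decay rate. Consider the plant $1/(s^2+1)$ of [9] and a monotone realization with $J\ge0$ and $K_h<1$. By (5), $|u|\le|y|$. Hence $\frac{d}{dt}(y^2+\dot y^2)=2u\dot y\ge-(y^2+\dot y^2)$, and the plant state decays at a rate of at most $1/2$. The linear IRC $8/(3\sqrt3\,s+9)$ places all three closed-loop poles at $-1/\sqrt3$.

## IX. CONCLUSION

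A nonconstant SISO controller has an admissible realization that is NI under every complete HIGS replacement exactly when it is finite and has a negative derivative on the positive real axis. Parallel connections, series connections and IRC loops, together with a constant feedthrough, generate all such controllers. For these realizations and strictly proper linear NI plants, the DC gain condition is necessary and sufficient for global exponential stability. The construction may use many more HIGS than the degree of the controller. The least number of elements needed, and the MIMO criterion without the nondegeneracy assumptions, remain open.
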